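# Simplicity Bias and Generalization of Random Interpolating Networks at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The volume hypothesis states that overparametrized networks generalize because most of the weights that fit the data do so. It is usually justified by a conjectured bias of random networks toward functions with short descriptions. The available guarantees are one-sided, and they become vacuous as the width grows. We prove a two-sided simplicity bias, uniformly in the width, for threshold networks of any fixed depth whose weights are independent and $\alpha$-stable with $\alpha<2$. At width $N$, the relevant complexity of a function is the length of its shortest threshold circuit, with a charge of $\log N$ each time the output of a gate is reused. This complexity determines the negative log-probability of approximating the function up to a polynomial, whose degree tends to one as $\alpha\to0$ for wide networks. Consequently, a random interpolating network learns every narrow teacher from a number of examples that does not depend on its own width. Under uniform inputs, it learns only functions that are close to small circuits. We also show that the charge for reuse is necessary for small $\alpha$, and that the positive result fails for Gaussian weights.

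## 1 Introduction

Modern neural networks can fit their training data in many ways, and it is still debated why the solutions found in practice generalize. One explanation leaves the optimizer out altogether. According to the *volume hypothesis*, weights drawn at random and conditioned on fitting the data already generalize (Valle-Pérez et al., 2019; Chiang et al., 2023). Experiments on small problems support this view, but its validity for very wide networks is unclear.

The closest guarantee is due to Buzaglo et al. (2024). They proved that a random interpolating network with quantized weights generalizes when the labels come from a narrow teacher. Their sample size grows linearly with the width of the student, so the bound says nothing once the width exceeds the number of examples. The results of Harel et al. (2024) on threshold networks with noisy labels also restrict the width. There is evidence that the difficulty is real. Peleg and Hein (2024) observed that width helps gradient descent but not random interpolation, and Alexander et al. (2025) proved that random interpolation deteriorates with width in matrix factorization.

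A second line of work concerns the mechanism. Valle-Pérez et al. (2019) conjectured that the probability of a function under random weights decays exponentially with its descriptional complexity. Rigorous results cover proxies such as sensitivity and spectral content (De Palma et al., 2019; Yang and Salman, 2019), or discrete networks of depth two (Mingard et al., 2025). To our knowledge, no two-sided relation between probability and description length is known for deep networks with continuous weights.

In this paper, we ask (i) *whether random interpolation with independent weights can learn narrow teachers at arbitrarily large width*, and (ii) *which notion of complexity governs it*. We answer both questions for threshold networks with stable weights, a model introduced by Neal (1996) and studied by Peluchetti et al. (2020) and Loría and Bhadra (2024), among others. Our results are as follows.

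- Every threshold circuit is computed exactly with probability at least $N^{-r}e^{-O(\text{length})}$, where $r$ counts the reuses of gate outputs (Theorem 1). For formulas, the width disappears from this bound.
- Conversely, except with probability $e^{-t}$, the network is close to a circuit of cost about $t^{1+\kappa}$, where $\kappa\to0$ as $\alpha\to0$ (Theorem 2).
- These results give upper and lower bounds on the sample complexity of each individual target (Theorem 3). For one teacher of size $\tilde O(d)$, the complexity is $\tilde\Theta(d\min\{d,\log N\})$, so widening has a cost that eventually saturates (Theorem 4).

Sparse and heavy-tailed priors are known to give upper bounds with logarithmic dependence on the width in Bayesian regression (Polson and Ročková, 2018; Castillo and Egels, 2025). Theorem 1 is a prior mass estimate of that kind, sharpened by counting embeddings.

The main difficulty is the converse. Independent heavy-tailed vectors are dominated by a few entries (Amini et al., 2011; Gribonval et al., 2012), which makes networks with such weights prunable (Barsbey et al., 2021; Lee et al., 2023). Those results describe typical weights, whereas interpolation conditions on an exponentially rare event. On such an event the large weights may cancel, leaving the small ones to decide the output. Our main technical step shows that cancellation on a noticeable fraction of the inputs has a cost that grows with the number of weights involved.

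## 2 Preliminaries and Technical Background

**Notation.** Inputs lie in $\{\pm1\}^d$, and $\mu$ is the uniform distribution on this set. For a distribution $D$, we write $\mathrm{err}_D(g,f)=D(g\ne f)$. We set $\mathrm{sgn}(0)=1$. Logarithms are natural unless indicated. The letters $c,C$ denote positive constants that depend only on the tail index $\alpha$ and the depth $L$, and may change between occurrences.

**Stable distributions.** The standard symmetric $\alpha$-stable law has characteristic function $e^{-|\omega|^\alpha}$. It is Gaussian for $\alpha=2$ and Cauchy for $\alpha=1$. Except in Proposition 1, we assume $\alpha\in(0,2)$.

**Random threshold networks.** The network has depth $L\ge2$, with $N$ neurons in each of the layers $1,\dots,L-1$ and one neuron in layer $L$. Let $h^0(x)=x$. Let $\nu$ be the fan-in of a layer, so that $\nu=d$ in layer 1 and $\nu=N$ otherwise. Neuron $i$ of layer $l$ computes
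$$
h^l_i(x)=\mathrm{sgn}\big(z^l_i(x)\big),\qquad z^l_i(x)=b^l_i+\sum_{j=1}^{\nu}u^l_{ij}\,h^{l-1}_j(x).
$$
All the variables $b^l_i$ and $\nu^{1/\alpha}u^l_{ij}$ are independent and standard symmetric $\alpha$-stable. We write $g=h^L_1$ for the resulting random function.

**Random interpolation.** Given $n$ independent inputs from $D$, labeled by a target $f$, the *random interpolant* $\hat g$ is drawn from the law of $g$ conditioned on fitting all $n$ labels. If this event has probability zero, the procedure fails. Equivalently, one redraws the weights until they fit, which is known as Guess and Check.

**Circuits and description length.** A *circuit* $T$ has gates in layers $1,\dots,L$, with one output gate in layer $L$. A gate computes the sign of an integer bias plus a sum of some outputs of the previous layer, with nonzero integer weights. We require the parameters of each gate to have an odd sum, so that the argument of the sign is never zero. Every hidden gate has at least one outgoing wire.

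If $T$ has $s$ parameters $\theta$, counting both weights and biases, we define
$$
\mathrm{len}(T)=s\log(2ds)+\sum_\theta\log(1+|\theta|),\qquad r(T)=\sum_{\text{hidden gates }v}\big(\text{fan-out}(v)-1\big).
$$
Up to a constant factor, $\mathrm{len}(T)$ is the number of bits in a listing of the wires and parameters. The circuit is a *formula* if $r(T)=0$. Input coordinates may be read any number of times. The complexity of $f$ at width $N$ and accuracy $\varepsilon$ is
$$
K_N(f,\varepsilon)=\min\big\{\mathrm{len}(T)+r(T)\log N:\ \mathrm{err}_\mu(T,f)\le\varepsilon\big\},
$$
where $T$ ranges over circuits with at most $N$ gates per layer and $\min\emptyset=\infty$. At polynomial width this is circuit complexity. As $N\to\infty$ it becomes formula complexity.

## 3 Simplicity Bias of Heavy-Tailed Networks

In this section, we bound the probability of a function from both sides. All proofs are in the appendix.

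### 3.1 Short circuits are likely

**Theorem 1.** *There is a constant $C$, depending only on $\alpha$, such that every circuit $T$ with at most $N$ gates per layer satisfies*
$$
\mathbb P\big(g(x)=T(x)\text{ for all }x\big)\ \ge\ N^{-r(T)}\,e^{-C\,\mathrm{len}(T)}.
$$

The dependence on $N$ has a simple origin. A prescribed hidden weight is large with probability of order $1/N$, and each hidden gate can be placed in about $N$ ways. These factors cancel for the first outgoing wire of a gate. Each further wire leaves a factor $1/N$.

### 3.2 Likely functions have short circuits

For a sufficiently large constant $C_*=C_*(\alpha,L)$, define
$$
\gamma=\frac{2\alpha}{2-\alpha},\qquad \kappa=(1+3\gamma)^L-1,\qquad B(t,\varepsilon)=C_*\,t\,(t/\varepsilon)^{\kappa}\log(dt/\varepsilon).
$$
The following condition says that the network is wide, and that $t/\varepsilon$ is at most a small exponential in $d$.

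**H1.** $t\ge2$, $\varepsilon\in(0,1)$, $d\ge C_*\log(t/\varepsilon)$, and $N\ge d\,B(t,\varepsilon)^2$.

**Theorem 2.** *Under* **H1**, *with probability at least $1-e^{-t}$ we have $K_N(g,\varepsilon)\le B(t,\varepsilon)$. The approximating circuit is obtained from the network by keeping only the largest incoming weights of each neuron, then rescaling and rounding.*

There is no upper bound on $N$. Because the failure probability is exponentially small, the conclusion survives conditioning on rare events. We apply this to the event that $g$ is close to a given function. Let
$$
I(f,\varepsilon)=-\log\mathbb P\big(\mathrm{err}_\mu(g,f)\le\varepsilon\big).
$$

**Corollary 1.** *For every $f:\{\pm1\}^d\to\{\pm1\}$ and $\varepsilon\in(0,1)$:*

*(i) $I(f,\varepsilon)\le C\,K_N(f,\varepsilon)$.*

*(ii) If $t>I(f,\varepsilon)$ and* **H1** *holds, then $K_N(f,2\varepsilon)\le B(t,\varepsilon)$.*

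*(iii) With no condition on $d$ or $N$, $K_N(f,2\varepsilon)\le\big(d\,(I(f,\varepsilon)+2)/\varepsilon\big)^{C}$.*

For fixed accuracy, within the range of **H1** and up to logarithmic factors, the first two parts read
$$
K_N(f,2\varepsilon)^{1/(1+\kappa)}\ \lesssim\ I(f,\varepsilon)\ \lesssim\ K_N(f,\varepsilon).
$$
For fixed depth, $\kappa\sim3\alpha L$ as $\alpha\to0$. The two exponents can therefore be made arbitrarily close.

## 4 Generalization Bounds

We now convert these estimates into sample complexity bounds.

**Theorem 3.** *(i) Let $f$ be computed by a circuit $T$ with at most $N$ gates per layer. For every distribution $D$ and all $\varepsilon,\delta\in(0,1)$, if*
$$
n\ge\frac{C\,\mathrm{len}(T)+r(T)\log N+\log(1/\delta)}{\varepsilon},
$$
*then $\mathrm{err}_D(\hat g,f)\le\varepsilon$ with probability at least $1-\delta$ over the sample and $\hat g$.*

*(ii) Let $f$ be arbitrary and $D=\mu$. Let $t=Cn\log^2(2dn)$ for a suitable constant $C$, and assume* **H1**. *If $\mathrm{err}_\mu(\hat g,f)\le\varepsilon$ with probability at least $1/2$, then $K_N(f,2\varepsilon)\le B(t,\varepsilon)$.*

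Part (i) answers our first question. Consider any threshold teacher of depth $L$ and width $m$, with arbitrary real weights. By fact (F3) in the appendix, it equals a circuit of length polynomial in $m$ and $d$. This circuit unfolds into a formula of width at most $m^L$ and length $(m+d)^{O(L)}$. We use the formula if $N\ge m^L$ and the circuit otherwise. It follows that
$$
n=\big((m+d)^{O(L)}+\log(1/\delta)\big)/\varepsilon
$$
examples suffice **for every width $N\ge m$** and every input distribution.

Part (ii) applies to each target separately. If a wide random interpolant learns $f$ from $n$ uniform examples, then $f$ is close to a circuit of the same depth and of length about $n^{1+\kappa}$.

One might hope for a width-free bound that is nearly linear in the size of the teacher, even when the teacher is not a formula. The next result rules this out whenever $\kappa<1$.

**Theorem 4.** *Let $L\ge4$, let $p$ be large, and set $m=2^p$ and $d=p(m+p)$. There is a function $f$, computed by a circuit of length $O(mp^3)$, such that for every $N\ge d^{C}$,*
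$$
c\,\frac mp\min\{m,\log N\}\ \le\ K_N(f,1/10)\ \le\ K_N(f,0)\ \le\ C\,mp^3\min\{m,\log N\}.
$$
*Let $n^\star$ be the least number of uniform examples for which $\mathrm{err}_\mu(\hat g,f)\le1/20$ with probability at least $1/2$. With $Q=d\min\{d,\log N\}$,*
$$
Q^{1/(1+\kappa)}(\log d)^{-C}\ \le\ n^\star\ \le\ Q\,(\log d)^{C}.
$$

For small $\alpha$, the sample complexity of this teacher rises from nearly linear at polynomial width to nearly quadratic at exponential width. Beyond that point, both bounds stop growing. The cause is that a very wide network is more likely to compute a feature again than to share it.

Finally, the width-free guarantee depends on the heavy tails. The parity $\chi(x)=\prod_ix_i$ is an alternating sum of $d$ thresholds of $\sum_ix_i$, so it has a formula of length $O(d^2\log d)$. For $\alpha<2$, it is therefore learned from $O(d^2\log(d)/\varepsilon)$ examples at every width $N\ge d$. With Gaussian weights it is not, in line with known lower bounds for kernel methods (Daniely and Malach, 2020).

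**Proposition 1.** *Let $\alpha=2$, $f=\chi$ and $D=\mu$. For every fixed $a>0$ and every $n=n(d)\le d^a$,*
$$
\lim_{d\to\infty}\ \limsup_{N\to\infty}\ \mathbb P\big(\mathrm{err}_\mu(\hat g,\chi)\le1/4\big)=0.
$$

## 5 Conclusion

We showed that random threshold networks with stable weights have a two-sided bias toward short circuits, with a price of $\log N$ for each reuse of a gate. For these networks, the volume hypothesis holds for narrow teachers at every width.

Our results have several limitations. They concern sign activations and noiseless labels, and the converse assumes uniform inputs. The exponent $1+\kappa$ is close to one only when $\alpha L$ is small, and we do not know whether Corollary 1 holds with exponent one for a fixed $\alpha$. The results are also purely statistical, since we give no efficient way to sample an interpolant.

# Appendix

Appendix A lists the known facts that we use and proves the main results. Appendix B proves the three lemmas stated in the proof of Theorem 2.

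## A Proofs of the Main Results

### A.1 Existing theoretical results

**(F1)** For $\alpha<2$, the standard symmetric stable density lies between $c(1+|y|)^{-1-\alpha}$ and $C(1+|y|)^{-1-\alpha}$. A signed sum of $j$ independent copies has the law of $j^{1/\alpha}$ times one copy (Nolan, 2020). For a weight $u$ in a layer of fan-in $\nu$, rescaling and integrating give the following.

- The density of $u$ is at most $C\nu^{1/\alpha}$.
- If $a\ge\nu^{-1/\alpha}$, the density of $u$ on $[-a,a]$ is at least $c/(\nu a^{1+\alpha})$.
- $\mathbb P(|u|\le1)^\nu\ge c$.
- For $0<\lambda\le1$,
$$
\mathbb E[u^2;|u|\le\lambda]\le C\lambda^{2-\alpha}/\nu,\qquad \mathbb E[(1+|u|)^{\alpha/2};|u|>\lambda]\le C\lambda^{-\alpha}/\nu.
$$

**(F2)** Let $\xi_j$ be independent and symmetric, with $|\xi_j|\le\sigma$ and $\sum_j\mathbb E\xi_j^2\le A\sigma^2$. Then $\mathbb P(|\sum_j\xi_j|>y\sigma)\le2e^{A-y}$. This follows from Markov's inequality and $\mathbb Ee^{\xi_j/\sigma}\le1+\mathbb E\xi_j^2/\sigma^2$.

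**(F3)** A threshold function of $j\ge1$ bits can be written as $\mathrm{sgn}(z)$, where $z$ is affine with integer coefficients of magnitude $2^{O(j\log(2j))}$ (Muroga, 1971). Replacing $z$ by $2z+1$ meets our parity convention.

**(F4)** A linear subspace of dimension $j$ contains at most $2^j$ sign vectors (Odlyzko, 1988).

**(F5)** Affine threshold functions induce at most $2m^j$ labelings of $m$ points in $\mathbb R^j$ (Cover, 1965).

**(F6)** For fixed $k$, the sign of a polynomial of degree at most $k$ on $\{\pm1\}^d$ has average sensitivity $o(d)$, uniformly over the polynomial (Diakonikolas et al., 2010). The correlation of a Boolean function with $\chi$ is at most each of its influences, so this correlation is $o(1)$.

### A.2 Proof of Theorem 1

Let $T$ have $s$ parameters and $m_l$ gates in layer $l$, and fix an order on the gates of each layer. Let $\Lambda=C_0(d+s)$, with $C_0\ge3$ chosen below. An *embedding* $\pi$ assigns the gates of each layer to distinct neurons of that layer, in increasing order. The number of embeddings is
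$$
\prod_{l<L}\binom N{m_l}\ \ge\ s^{-s}N^{\sum_{l<L}m_l}.
$$

Let $E_\pi$ be the event that the following holds for every gate $v$. For each parameter $\theta$ of $v$, the corresponding parameter of the neuron $\pi(v)$ lies in $[\Lambda\theta-1,\Lambda\theta+1]$. All other incoming weights of $\pi(v)$ lie in $[-1,1]$.

These events are disjoint. Indeed, on $E_\pi$, the image of $\pi$ in layer $l-1\ge1$ consists of the neurons joined to its image in layer $l$ by a weight of modulus greater than one. This determines $\pi$ from the output downward.

Exactly $\sum_{l<L}m_l+r(T)$ wires leave hidden gates, and at most $s$ wires leave inputs. By (F1) and $1+\alpha\le3$,
$$
\mathbb P(E_\pi)\ \ge\ c^s\,d^{-s}\,N^{-\sum_{l<L}m_l-r(T)}\prod_\theta\big(\Lambda(1+|\theta|)\big)^{-3}.
$$
Summing over $\pi$ gives $\mathbb P(\bigcup_\pi E_\pi)\ge N^{-r(T)}e^{-C\,\mathrm{len}(T)}$.

It remains to show that $g=T$ with probability at least $1/2$ given $E_\pi$. Under this conditioning, the parameters are still independent. Fix a gate $v$, an input $x$, and the lower layers. The weights of $\pi(v)$ that do not correspond to wires contribute independent symmetric terms to its pre-activation. These terms are bounded by one and have total variance at most $C$.

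By (F2), their sum exceeds $\Lambda-s-1$ in modulus with probability at most $Ce^{-(\Lambda-s-1)}$. There are at most $s2^d$ pairs $(v,x)$. For large $C_0$, with probability at least $1/2$ no such sum exceeds this level.

In that case, we argue by induction on the layer. The pre-activation of $\pi(v)$ differs from $\Lambda$ times that of $v$ by at most $s+(\Lambda-s-1)<\Lambda$. The pre-activation of $v$ is a nonzero integer, so the signs agree. ∎

### A.3 Proof of Theorem 2

We prune from the output downward, keeping at most $s_l$ neurons in layer $l$. For $1\le l\le L$, set
$$
s_L=\lceil t\rceil,\qquad s_{l-1}=\big\lceil C_1s_l(s_l/\varepsilon)^{3\gamma}\big\rceil,\qquad \eta_l=\frac{\varepsilon}{2Ls_l},\qquad k_l=\lceil C_2s_l\log(2s_l)\rceil .
$$
The constants in the lemmas below are fixed first, followed by $C_2$, $C_1$ and $C_*$, in this order. The recursion gives $t\le s_L\le\dots\le s_0\le Ct(t/\varepsilon)^\kappa$. For any prescribed constant $C'$, taking $C_*$ large in **H1** ensures that
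$$
N\ge C's_0(d+s_0),\qquad 16\,s_0\,e^{-d/8}\le\eta_l\quad\text{for all }l. \tag{A.1}
$$

**Step 1: the hidden layers are diverse.** Call a tuple of inputs *spread* if any two of them differ in at least $d/4$ coordinates. The *pattern* of a neuron on a tuple is the vector of its outputs on that tuple. Given constants $\rho_l,\beta>0$, call hidden layer $l$ *regular* if it has the following two properties.

- **(R1)** For every spread pair, at least $\rho_lN$ neurons take different values on the two inputs.
- **(R2)** For every $k\le s_0$, every spread $4k$-tuple, and every subspace $W\subset\mathbb R^{4k}$ spanned by fewer than $k$ sign vectors, at least $\beta N$ neurons have a pattern outside $W$.

**Lemma 1.** *There are constants $\rho_l,\beta>0$, depending only on $\alpha$ and $L$, such that under (A.1) all hidden layers are regular with probability at least $1-e^{-t}/4$.*

**Step 2: compressing one neuron.** Fix a neuron of layer $l$, with pre-activation $z$ and fan-in $\nu$. Condition on the lower layers, and suppose that $l=1$ or that layer $l-1$ is regular. Let $\eta=\eta_l$, let $1\le k\le s_0$ be an integer, and put $M=\lceil C_3k\log(2/\eta)\rceil$. For small constants $c_0,c_1\in(0,1)$, define
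$$
\tau=\begin{cases}\dfrac{\eta}{2e}\,(c_0/M)^{1/\alpha}&\text{if }M\le c_0\nu\quad\text{(sparse case)},\\[2mm] c_1\,\eta\,d^{-1/\alpha}e^{-2k/d}&\text{otherwise}\quad\text{(dense case)}.\end{cases}
$$
By (A.1), $M\le Cs_0d\le c_0N$. The dense case can therefore occur only for $l=1$.

**Lemma 2.** *In this setting, $\mathbb P\big(\mu\{x:|z(x)|\le\tau\}>\eta\big)\le2e^{-k}$.*

Let $R_k=C_4\big(k\log(2/\eta)\big)^{1+3\gamma/2}\eta^{-\gamma}$. A *$k$-gate* for the neuron is a gate with the following properties.

- **(a)** It has at most $R_k$ parameters, and it reads those inputs of the neuron whose weights are largest in modulus.
- **(b)** Its parameters satisfy $\sum_\theta\log(1+|\theta|)\le CR_k\log(2R_k/\eta)$.
- **(c)** When evaluated on $h^{l-1}(x)$, it disagrees with the neuron on a set of $\mu$-measure at most $2\eta$.

**Lemma 3.** *In the same setting, the neuron has a $k$-gate with probability at least $1-4e^{-k}$.*

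The sizes $s_l$ were chosen so that, for large $C_1$,
$$
k_l\le R_{k_l}\le C\,s_l^{1+3\gamma/2}(s_l/\varepsilon)^{\gamma}\log^{2+3\gamma}(2s_l/\varepsilon)\le s_{l-1}. \tag{A.2}
$$

**Step 3: compressing many neurons.** The neurons kept in layer $l$ depend on all the weights, so we need a bound that is uniform over the possible choices. Define *candidate* sets as follows. The set $\mathcal C_L$ contains the output neuron. For $l\ge2$, join each $v\in\mathcal C_l$ to the $s_{l-1}$ neurons that carry its largest incoming weights in modulus, and let $\mathcal C_{l-1}$ be the set of neurons reached. Then $|\mathcal C_l|\le s_l^L$, and $\mathcal C_l$ depends only on the weights of the layers above $l$.

For a neuron $v$ of layer $l$, let $k(v)$ be the least $k\le k_l$ for which it has a $k$-gate. If there is none, let $k(v)=k_l+1$. Condition on the parameters of all other layers, with layer $l-1$ regular if $l\ge2$. The variables $k(v)$ are then independent, and Lemma 3 gives $\mathbb Ee^{k(v)/2}\le C$.

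The set $\mathcal C_l$ has at most $(2s_l)^{Ls_l}$ subsets of size at most $s_l$. Hence, for large $C_2$,
$$
\mathbb P\Big(\exists A\subset\mathcal C_l:\ |A|\le s_l,\ \sum_{v\in A}k(v)>k_l\Big)\le(2s_l)^{Ls_l}\,C^{s_l}\,e^{-k_l/2}\le\frac{e^{-t}}{4L}.
$$
Together with Lemma 1, this shows that with probability at least $1-e^{-t}/2$, no layer has such a subset. We work on this event.

Let $A_L=\mathcal C_L$, and suppose that $A_l\subset\mathcal C_l$ has at most $s_l$ elements. Then $\sum_{v\in A_l}k(v)\le k_l$, so each $v\in A_l$ can be replaced by its $k(v)$-gate. The map $k\mapsto R_k$ is increasing and superadditive. By (A.2), these gates have at most $R_{k_l}\le s_{l-1}$ parameters in total. For $l\ge2$, let $A_{l-1}$ be the set of neurons that they read. By (a), $A_{l-1}\subset\mathcal C_{l-1}$ and $|A_{l-1}|\le s_{l-1}$, so the construction continues.

This produces a circuit $T$ with at most $Ls_0$ parameters. By (b),
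$$
\mathrm{len}(T)\le Cs_0\log(ds_0/\varepsilon).
$$
If $x$ avoids the exceptional set in (c) for every gate, induction on the layer gives $T(x)=g(x)$. Therefore $\mathrm{err}_\mu(T,g)\le\sum_l2s_l\eta_l=\varepsilon$.

**Step 4: counting reuses.** The graph of candidates has at most $P=Ls_0^L$ edges. If $N<4P^4$, then $r(T)\log N\le Cs_0\log s_0$.

Otherwise, reveal the edges one at a time, from the output downward. By exchangeability, the lower endpoint of each edge is uniform among the neurons not yet chosen by its upper endpoint. Call the edge a *collision* if this lower endpoint was already reached. Each edge is a collision with conditional probability at most $2P/N$. The probability of at least $j$ collisions is therefore at most $(2P^2/N)^j\le N^{-j/2}$.

Every wire of $T$ that leaves a hidden gate is a candidate edge, so $r(T)$ is at most the number of collisions. Taking $j=\lceil2(t+2)/\log N\rceil$ gives $r(T)\log N\le2(t+2)$, except with probability $e^{-t-2}$.

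In both cases, with probability at least $1-e^{-t}$,
$$
\mathrm{len}(T)+r(T)\log N\le Cs_0\log(ds_0/\varepsilon)\le B(t,\varepsilon).\qquad∎
$$

### A.4 Proof of Corollary 1

Part (i) is Theorem 1 applied to an optimal circuit.

For (ii), the event $\mathrm{err}_\mu(g,f)\le\varepsilon$ has probability greater than $e^{-t}$, so it meets the event of Theorem 2. The triangle inequality gives the claim.

For (iii), assume $I(f,\varepsilon)<\infty$ and let $t=I(f,\varepsilon)+2$. If **H1** holds, use (ii). Otherwise, either $N\le(dt/\varepsilon)^C$ or $2^d\le\min\{N,(t/\varepsilon)^C\}$. In the first case, (F3) turns any network within $\varepsilon$ of $f$ into a circuit of the required cost. In the second case, the disjunctive normal form of $f$, padded with identity gates, is a formula of the required length. ∎

### A.5 Proof of Theorem 3

(i) We use the standard Occam argument, as in Buzaglo et al. (2024). A function with error greater than $\varepsilon$ fits the sample with probability at most $e^{-\varepsilon n}$. For every sample, the probability that $g$ fits it is at least $\mathbb P(g=f)$. By Fubini's theorem,
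$$
\mathbb P\big(\mathrm{err}_D(\hat g,f)>\varepsilon\big)\le e^{-\varepsilon n}/\mathbb P(g=f).
$$
Theorem 1 completes the proof.

(ii) Let $p=\lceil2\log_2n\rceil+2$. By **H1**, $p\le d$ and $n\le N$. With probability at least $7/8$, the $n$ inputs have distinct prefixes of length $p$.

Such a sample is fitted by an OR of ANDs that recognize the prefixes of the positive examples. After padding with identity gates, this is a formula of length at most $Cn\log^2(2dn)$. By Theorem 1 and the choice of $t$, the network $g$ fits the sample with probability at least $3e^{-t}$. Hence
$$
\frac12\le\mathbb P\big(\mathrm{err}_\mu(\hat g,f)\le\varepsilon\big)\le\frac18+\frac{e^{-I(f,\varepsilon)}}{3e^{-t}}.
$$
This gives $I(f,\varepsilon)<t$, and Corollary 1(ii) applies. ∎

### A.6 Proof of Theorem 4

The construction adapts the restriction argument of Andreev (1987). The input consists of $p$ tables $y_1,\dots,y_p$ of $m$ bits each, and $p$ addresses $a_1,\dots,a_p$ of $p$ bits each. We set
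$$
f=F\big(y_1[a_1],\dots,y_p[a_p]\big)
$$
for a function $F:\{\pm1\}^p\to\{\pm1\}$ chosen as follows.

For $1\le w\le m$, threshold circuits on $p$ bits with at most $w$ wires compute at most $2^{O(pw)}$ functions. Indeed, there are $2^{O(pw)}$ wiring diagrams, and by (F5) a gate with $j$ given inputs can compute at most $2m^j$ functions. A uniformly random $F$ is within distance $1/4$ of a fixed function with probability at most $e^{-m/8}$. We can therefore fix an $F$ such that every circuit within distance $1/4$ of it has at least $cm/p$ wires.

*Upper bound.* Each lookup $y_i[a_i]$ is an OR of $m$ ANDs of $p+1$ literals. The function $F$ is an OR of at most $m$ ANDs of $p$ literals. Composing them, and padding if $L>4$, gives a circuit with $O(mp^2)$ parameters, length $O(mp^3)$, and $r\le mp$. Copying the lookups for each AND of $F$ gives a formula of length $O(m^2p^3)$. Both have at most $N$ gates per layer.

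*Lower bound.* Let $T$ have $s$ parameters and satisfy $\mathrm{err}_\mu(T,f)\le1/10$. Fix the addresses and the unaddressed table entries uniformly at random, so that $f$ restricts to $F$. Each input wire reads a free variable with probability at most $1/m$. By Markov's inequality, some restriction has error at most $1/4$ and leaves at most $2s/m$ such wires.

Call a wire *live* if it lies on a path that starts at a free variable. The other wires carry constants, which can be absorbed into biases. The number of live wires leaving a hidden layer exceeds the number entering it by at most the contribution of that layer to $r(T)$. The restricted circuit thus has at most $L(2s/m+r(T))$ wires. This quantity must be at least $cm/p$, so $s\ge cm^2/p$ or $r(T)\ge cm/p$. The lower bound on $K_N(f,1/10)$ follows.

*Sample complexity.* The upper bound on $n^\star$ is Theorem 3(i). For the lower bound, we may assume $n^\star\le d^2$. Then $t=Cn^\star\log^2(2dn^\star)$ and $\varepsilon=1/20$ satisfy **H1** when $p$ is large and $N\ge d^C$. Theorem 3(ii) gives the claim. ∎

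### A.7 Proof of Proposition 1

In this proof, constants may also depend on $a$ and on the integer $k$ below.

Given the previous layer, each pre-activation is a Gaussian process. Fix $d$ and let $N\to\infty$. By the law of large numbers, applied layer by layer, the normalized output pre-activation converges in law to a centered Gaussian process $G$. Its covariance is $\Phi_L(\rho)$, where $\rho=\langle x,x'\rangle/d$ and
$$
\Phi_1(\rho)=\frac{1+\rho}2,\qquad\Phi_{l+1}=\frac12+\frac1\pi\arcsin\Phi_l .
$$
We can write $\Phi_L(\rho)=\sum_jb_j\rho^j$, where the $b_j$ are positive, sum to one, and do not depend on $d$. The probabilities of all sign patterns converge, so it suffices to study $\mathrm{sgn}\,G$.

For fixed $k$, write $G=P_k+H_k$, where the two processes are independent and carry the terms $j\le k$ and $j>k$. Then $P_k$ is a random polynomial of degree at most $k$, and $H_k(x)$ has variance $\sigma_k^2=\sum_{j>k}b_j>0$. By Schur's test, the covariance operator of $H_k$ on $L^2(\mu)$ has norm at most $\mathbb E|\rho|^{k+1}\le Cd^{-(k+1)/2}$.

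Let $\psi$ equal $1$ on $[0,\infty)$ and $0$ on $(-\infty,-\sigma_k/10]$, and be linear in between. The variable $\Psi=\mathbb E_x\psi(\chi(x)G(x))$ bounds the agreement of $\mathrm{sgn}\,G$ with $\chi$ from above. For a standard normal scalar $\xi$, fact (F6) gives
$$
\mathbb E[\Psi\mid P_k]\le\mathbb E_\xi\,\mu\big(\mathrm{sgn}(P_k+\sigma_k\xi)=\chi\big)+0.04\le0.6
$$
for large $d$. Moreover, $\Psi$ is a $(10/\sigma_k)$-Lipschitz function of $H_k\in L^2(\mu)$. Gaussian concentration yields
$$
\mathbb P\big(\mathrm{err}_\mu(\mathrm{sgn}\,G,\chi)\le1/4\big)\le\exp(-cd^{(k+1)/2}). \tag{A.3}
$$

With probability $1-o(1)$, every pair of sample points has $|\rho|\le d^{-1/4}$. For $k_0=\lceil4a\rceil$, the covariance matrix of $H_{k_0}$ on the sample is then diagonally dominant, with eigenvalues at least $\sigma_{k_0}^2/2$ for large $d$. The covariance matrix of $G$ on the sample therefore has its eigenvalues in $[\sigma_{k_0}^2/2,\,n]$.

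Integrating the Gaussian density over a unit cube at the corner of the correct orthant shows that $\mathrm{sgn}\,G$ fits the labels with probability at least $e^{-Cn\log(2n)}$. We divide (A.3) by this quantity and take $k>2a+1$. ∎

## B Proofs of the Technical Lemmas

### B.1 Proof of Lemma 1

The input layer separates every spread pair in a fraction $\rho_0=1/4$ of its coordinates. Condition on the layers below $l$, and assume that layer $l-1$ does so in a fraction $\rho_{l-1}$. The neurons of layer $l$ are then independent and identically distributed. We first study one of them.

For (R1), suppose that the representations of $x$ and $x'$ differ in a fraction $\delta\ge\rho_{l-1}$ of the coordinates. Then $z(x)=U+V$ and $z(x')=U-V$, where $U$ and $V$ are independent stable variables with scales $(2-\delta)^{1/\alpha}$ and $\delta^{1/\alpha}$. The signs differ when $|V|>|U|$. The probability of this is at least a positive constant, which we call $2\rho_l$.

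For (R2), fix a spread tuple $x_1,\dots,x_{4k}$ and a subspace $W$ of dimension less than $k$. Write $z(x_i)=b+y_i$. Each $y_i$ is standard stable. Each difference $y_i-y_j$ is stable with scale at least $2\rho_{l-1}^{1/\alpha}$, so its density is at most $C$.

Call $i$ *isolated* if $|y_i|\le Y$ and $|y_i-y_j|>\omega/k$ for all $j\ne i$. For a large constant $Y$ and a small constant $\omega\le1$, each index is isolated with probability at least $3/4$. Hence, with probability at least $1/2$, there are at least $2k$ isolated indices.

If $i$ is isolated and $-b\in(y_i-\omega/k,\,y_i)$, the pattern of the neuron is
$$
q_i=\big(2\cdot\mathbf 1\{y_j\ge y_i\}-1\big)_{j\le4k}.
$$
These patterns are linearly independent. To see this, restrict them to the isolated coordinates and sort them by increasing $y_i$. The first is the all-ones vector, and the successive differences are twice the coordinate vectors other than the last. At least $k$ of the patterns therefore lie outside $W$.

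The bias $b$ is independent of the $y_i$, and its density is bounded below on $[-Y-1,Y+1]$. The pattern thus lies outside $W$ with probability at least $\frac12\cdot k\cdot c\,\omega/k$. We let $2\beta$ be the smallest of these constants over the layers.

By Chernoff's bound, each single requirement in (R1) or (R2) fails with probability at most $e^{-cN}$. There are at most $2^{Cs_0(d+s_0)}$ pairs, tuples and subspaces to consider. Since $t\le s_0$, a union bound over these choices and over the layers, together with (A.1), proves the lemma. ∎

### B.2 Proof of Lemma 2

For a set $F$ of inputs to the neuron, let $h_F(x)=(h_j^{l-1}(x))_{j\in F}$. Call $F$ *$m$-rich* if $\mu\{x:h_F(x)\in V\}\le\eta/2$ for every subspace $V\subset\mathbb R^F$ of dimension less than $m$.

**Rich sets prevent cancellation.** Suppose that $F$ is $m$-rich. Suppose also that the weights indexed by $F$ are independent of each other and of the remaining parameters, with densities at most $A$. We claim that
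$$
\mathbb P\big(\mu\{|z|\le\tau\}>\eta\big)\le(4A\tau/\eta)^m. \tag{B.1}
$$

Draw $x_1,\dots,x_m$ independently from $\mu$. Let $\mathcal G$ be the event that the vectors $h_F(x_i)$ are linearly independent and that $|z(x_i)|\le\tau$ for all $i$. For weights with $\mu\{|z|\le\tau\}>\eta$, drawing the points one at a time shows that $\mathcal G$ has probability at least $(\eta/2)^m$.

Now fix points for which the $h_F(x_i)$ are linearly independent. Their matrix has an invertible $m\times m$ submatrix, whose determinant is a nonzero integer. Given all parameters outside these $m$ columns, the vector $(z(x_i))_{i\le m}$ has density at most $A^m$. So $\mathcal G$ has probability at most $(2A\tau)^m$ over the weights. Comparing the two bounds by Fubini's theorem proves (B.1).

**Dense case.** Here $l=1$. By (F4) and (A.1), the set of all $d$ coordinates is $\lceil d/2\rceil$-rich. Apply (B.1) with $A=Cd^{1/\alpha}$. For small $c_1$, the resulting bound is at most $(e^{-2k/d})^{d/2}=e^{-k}$.

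**Sparse case.** Let $a=(c_0/M)^{1/\alpha}$, so that $a\ge\nu^{-1/\alpha}$. Let $q=1-(1-1/\nu)^M\le M/\nu$. By (F1), for small $c_0$, each weight has density at least $q/(2a)$ on $[-a,a]$.

We may therefore generate the weights in two stages. First, each index joins a set $F$ independently with probability $q$. Then the weights in $F$ are drawn uniformly from $[-a,a]$, and the others are drawn from the residual law.

Given a $k$-rich set $F$, the bound (B.1) with $A=1/(2a)$ equals $e^{-k}$. It remains to prove that
$$
\mathbb P(F\text{ is not }k\text{-rich})\le e^{-k}. \tag{B.2}
$$

If $l=1$, then $|F|$ is binomial with mean at least $M/2$. Thus $|F|\ge M/4$, except with probability $e^{-M/16}$. By (F4), such a set is $k$-rich as soon as $2^{k-1-M/4}\le\eta/2$. This proves (B.2) for large $C_3$.

Let $l\ge2$. We represent $F$ as the union of $M$ independent sets, each containing every neuron independently with probability $1/N$. Fix a spread $4k$-tuple and reveal these sets in turn. As long as the patterns seen so far span fewer than $k$ dimensions, (R2) shows that the next set raises the dimension with probability at least $1-e^{-\beta}\ge\beta/2$. For large $C_3$, we have $k\le\beta M/4$, and Chernoff's bound gives
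$$
\mathbb P\Big(\mathrm{rank}\big(h_j^{l-1}(x_i)\big)_{i\le4k,\,j\in F}<k\Big)\le e^{-\beta M/16}. \tag{B.3}
$$

On the other hand, suppose that $F$ is not $k$-rich, and let $V$ be a subspace that witnesses this. Draw $4k$ independent points from $\mu$. By Hoeffding's inequality, a uniform point is within distance $d/4$ of a given point with probability at most $e^{-d/8}$. Each new point therefore satisfies $h_F(x)\in V$ and is far from all earlier points with conditional probability at least
$$
\eta/2-4ke^{-d/8}\ge\eta/4,
$$
where we used (A.1). So, with probability at least $(\eta/4)^{4k}$, the tuple is spread and the matrix in (B.3) has rank less than $k$. By Fubini's theorem,
$$
\mathbb P(F\text{ is not }k\text{-rich})\le(4/\eta)^{4k}e^{-\beta M/16}\le e^{-k}
$$
for large $C_3$. This proves (B.2) and the lemma. ∎

### B.3 Proof of Lemma 3

**Pruning.** In the dense case, we keep all the weights. In the sparse case, define $\lambda\le1$ by $\lambda^{1-\alpha/2}=\tau/(2M)$, and keep the weights of modulus greater than $\lambda$. Since $\gamma/\alpha=1+\gamma/2$,
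$$
\lambda^{-\alpha}=(2M/\tau)^\gamma\le CM^{1+3\gamma/2}\eta^{-\gamma}.
$$

Let $\Delta(x)$ be the contribution of the discarded weights to $z(x)$. By (F1), we can apply (F2) with $\sigma=\lambda^{1-\alpha/2}\ge\lambda$. This gives $\mathbb P(|\Delta(x)|>\tau/2)\le Ce^{-M}$ for each $x$. By Markov's inequality, for large $C_3$,
$$
\mathbb P\big(\mu\{|\Delta|>\tau/2\}>\eta\big)\le Ce^{-M}/\eta\le e^{-k}.
$$
Combining this with Lemma 2, the following holds with probability at least $1-3e^{-k}$. Outside a set of inputs of measure at most $2\eta$, the pruned pre-activation $z-\Delta$ has the same sign as $z$ and modulus greater than $\tau/2$.

**Size.** Let $Z=\sum_\theta\big(1+\log(1+|\theta|)\big)$, where the sum runs over the bias and the kept weights. In the sparse case, independence and (F1) give
$$
\mathbb Ee^{\alpha Z/2}\le C\big(1+C\lambda^{-\alpha}/\nu\big)^\nu\le e^{C\lambda^{-\alpha}}.
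$$
In the dense case, $\mathbb Ee^{\alpha Z/2}\le C^{d+1}\le e^{CM}$. In both cases, for large $C_4$, we have $Z\le R_k$ except with probability $e^{-k}$. The number $j$ of kept parameters is at most $Z$, which gives (a).

**Rounding.** Multiply the kept parameters by $\Gamma=2j/\tau$. Round each weight to a nearest odd integer. Round the bias to an integer within distance one that makes the sum of the parameters odd. Rounding changes the rescaled pre-activation by at most $j$, and its modulus exceeds $\Gamma\tau/2=j$ outside the exceptional set. This gives (c).

The rounded parameters $\theta'$ satisfy
$$
\sum_{\theta'}\log(1+|\theta'|)\le j\log(2+\Gamma)+Z.
$$
In the sparse case, $\log(1/\tau)\le C\log(2M/\eta)$. In the dense case, $j=d+1\le CM$ and $j\log(1/\tau)\le C\big(d\log(2d/\eta)+k\big)$. Since $k\le M\le R_k$ for large $C_4$, property (b) follows in both cases. ∎
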